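\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Thresholds for Sparse Subspace Clustering\\ with Adversarially Missing and Corrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse subspace clustering groups points near a union of subspaces by regressing each point on the others with an $\ell_1$ penalty. For random $d$-dimensional subspaces of $\real^n$, Charles, Jalali and Willett showed that its Lasso form makes no false connections when $O(n/d)$ entries of each point are replaced by zeros, provided that the locations are independent of the data. We remove the independence assumption, increase the number of missing entries by a factor $d^{1/2-o(1)}$, and find the exact threshold. With $\Theta(d)$ points per subspace and locations chosen by an adversary who sees all the data, the threshold is $(\sqrt2-1)\,n/\sqrt{d\log d}$ entries per point. Below it, one explicit regularization parameter gives a graph whose connected components are exactly the clusters, simultaneously for all patterns of missing entries. Above it, one pattern forces a false connection or a trivial representation at every value of the parameter. For adversarial additive noise the threshold is $\frac{\sqrt2-1}{2}\sqrt{(\log d)/d}$. We also determine both thresholds at higher sampling densities.
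\end{abstract}

\section{Introduction}

Motion trajectories, face images and user ratings are often modeled as points near a union of low-dimensional subspaces. Subspace clustering asks which points share a subspace. The data are frequently incomplete, and the reason an entry is absent often involves its value. A sensor may saturate, or a user may rate only the items that she likes. It is therefore useful to have guarantees that assume nothing about how the missing entries were selected.

Sparse subspace clustering (SSC) \cite{EV09} writes each column of the data matrix $X\in\real^{n\times N}$ as a sparse combination of the others and clusters the graph of nonzero coefficients. Its standard robust form is
\begin{equation}\label{lasso}
\min_C\ \|C\|_1+\frac{\lambda}{2}\|XC-X\|_F^2\quad\text{subject to}\quad \diag(C)=0,
\end{equation}
with missing entries of $X$ set to zero. Following Charles, Jalali and Willett \cite{CJW}, we call this method LS-SSC. It does not need to know which zeros stand for missing values.

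For random $d$-dimensional subspaces with $\kappa d$ random points on each, \cite{CJW} gives tolerances of order $n\log(\kappa)/d$ missing entries per column, or additive noise of norm $\sqrt{\log(\kappa)/d}$. The first result requires a mask that is independent of the data. The second requires the noise on each subspace to be independent of the points on the others. We determine what LS-SSC tolerates when the corruption may depend on the data in any way.

\subsection{Summary of Main Results}

Here are informal statements for fixed $\kappa\ge1$ and $d\to\infty$. They hold with probability tending to one if $d\le n\log(\kappa d)/(7\log N)$ and $\log N=d^{o(1)}$. The number $\epsilon\in(0,1)$ is any constant.

\begin{theorem}[missing data]
Let $m_*=(\sqrt2-1)\,n/\sqrt{d\log d}$. For an explicit $\lambda$, LS-SSC recovers the clusters exactly however one erases at most $(1-\epsilon)m_*$ entries per column. One can erase at most $(1+\epsilon)m_*$ entries per column so that, for every $\lambda$, every solution has a false positive or a zero column.
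\end{theorem}

\begin{theorem}[additive noise]
The same holds for additive noise, measured by the $\ell_2$ norm in each column, with threshold $\delta_*=\frac{\sqrt2-1}{2}\sqrt{(\log d)/d}$.
\end{theorem}

Theorems \ref{thm:noise} and \ref{thm:missing} allow $\kappa$ to grow and also identify the interval of admissible $\lambda$. Theorem \ref{thm:general} is a non-asymptotic complement for arbitrary dimensions and sample sizes, in which $\lambda$ varies by column.

\subsection{Comparison to Other Work}

\paragraph{Missing Entries.}
Zero-filled SSC was studied empirically in \cite{YRV15}. The closest results to ours are those of \cite{CJW} and of Tsakiris and Vidal \cite{TV18}. The latter also allow order $n\log(\kappa)/d$ missing entries, in a pattern fixed beforehand. They observe that the largest inner product within a cluster is a more relevant quantity than the inradius, and we build on this observation. Heckel and B\"olcskei \cite{HB15} show that a different algorithm, which thresholds inner products, makes no false connections with nearly linearly many missing entries. Their erased sets are not chosen as a function of the sampled points.

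\paragraph{Additive Noise.}
Random noise is treated in \cite{SEC14,WX16}. For arbitrary noise, Wang and Xu \cite{WX16} give a tolerance of order $r(r-\mu)$, where $r$ is an inradius and $\mu$ an incoherence. With the usual estimate of $r$ in the random model, this is at most of order $\log(\kappa)/d$. The criterion of \cite{CJW} is $(r-\mu)/5$, with a different $\mu$. That incoherence is computed from the corrupted data, and its estimate in the random model is the step that needs independence.

\paragraph{Graph Connectivity.}
A graph with no false connections may still split a cluster \cite{NH11}. Wang, Wang and Singh \cite{WWS16} repair this by a merging step, under a restricted eigenvalue assumption. For thresholding, \cite{HB15} deduces exact clustering from the connectivity of a nearest-neighbor graph. We also compare with a geometric graph, but we need it to survive an adversary, so we use its expansion. Expansion of such graphs is studied in \cite{LMSY23}; we prove directly the weak form that we need.

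\section{Problem Setup}

The clean matrix $Y\in\real^{n\times N}$ has unit columns $y_1,\dots,y_N$. Its indices are partitioned into clusters $I_1,\dots,I_L$, and $y_i$ lies in the subspace $S_\ell$ when $i\in I_\ell$. We observe $X=Y+Z$, with columns $x_i=y_i+z_i$.

\begin{defn}[Corruptions]
We call $X$ a \emph{$\delta$-perturbation} of $Y$ if $\|z_i\|_2\le\delta$ for all $i$. We call it an \emph{$m$-erasure} of $Y$ if each $x_i$ is obtained by setting at most $m$ entries of $y_i$ to zero.
\end{defn}

LS-SSC solves \eqref{lasso} and forms the graph $G$ with weights $|C|+|C|^T$. A \emph{false positive} is an entry $C_{ki}\ne0$ with $i$ and $k$ in different clusters. The absence of false positives is the subspace detection property of \cite{SC12}.

\begin{defn}[Success and failure]
LS-SSC \emph{succeeds} on $(X,\lambda)$ if every optimal $C$ has no false positive and no zero column, and the connected components of $G$ are exactly $I_1,\dots,I_L$. It \emph{fails} on $(X,\lambda)$ if every optimal $C$ has a false positive or a zero column.
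\end{defn}

Success is stronger than the conclusion of \cite{CJW}, and failure contradicts that conclusion. After a success, both $L$ and the clusters can be read from the components of $G$, so no eigengap heuristic is needed.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $y(t)$ for the $t$th entry of $y$, and $H=X^TX$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\Pi_E$ is the projection onto a set $E$ of coordinates. The matrix $X_{-i}$ is $X$ without column $i$.

\subsection{Residuals and Optimality}

Throughout, $\tau=1/\lambda$. Program \eqref{lasso} separates into problems of the form
\begin{equation}\label{column}
\min_c\ \tau\|c\|_1+\tfrac12\|x-Ac\|^2,
\end{equation}
with $x=x_i$ and $A=X_{-i}$. A vector $c$ is optimal exactly when its residual $e=x-Ac$ satisfies
\begin{equation}\label{kkt}
|\ip{e}{a_k}|\le\tau\ \text{ for every column }a_k,\qquad \ip{e}{a_k}=\tau\sign(c_k)\ \text{ if }c_k\neq0.
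\end{equation}
By strict convexity of the loss, all optimal solutions have the same residual. The \emph{restricted problem} for column $i$ is \eqref{column} with only the other members of its cluster in $A$. An optimal column with no false positive also solves the restricted problem.

\section{Main Results}

\subsection{Deterministic Model}

Our first statement locates the support of the solution from the Gram matrix alone. It is a coherence argument of the kind used by Fuchs \cite{Fuc05} and Tropp \cite{Tro06}.

\begin{theorem}[Deterministic criterion]\label{thm:det}
Suppose $H_{kk}\ge3/4$ for all $k$ and $|H_{jk}|\le\rho$ for all $j\ne k$. Let $K\rho\le1/4$ and $h>2K\rho^2$. If the set
$T_i=\{k\ne i:|H_{ik}|>\tau-h\}$
has at most $K$ elements, then column $c_i$ of every optimal solution of \eqref{lasso} satisfies
\[
\{k\ne i:|H_{ik}|\ge\tau+h\}\ \subseteq\ \supp(c_i)\ \subseteq\ T_i .
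\]
\end{theorem}

\subsection{Random Model}

We use the fully random model of \cite{SC12,CJW}.

\begin{defn}[Random model]\label{def:model}
The subspaces are independent, and $S_\ell$ is uniform among the $d_\ell$-dimensional subspaces of $\real^n$. Given the subspaces, all samples are independent, and the $N_\ell$ samples in cluster $\ell$ are uniform on the unit sphere of $S_\ell$.
\end{defn}

\begin{assumption}\label{ass}
There are $L\ge2$ subspaces, each with dimension $d$ and with $M=\kappa d\ge d$ samples. The parameters $n,M,L$ depend on $d\to\infty$ in such a way that
\begin{equation}\label{dim}
\log N=d^{o(1)}\qquad\text{and}\qquad d\le\frac{n\log M}{7\log N}.
\end{equation}
\end{assumption}

Under this assumption, ``with high probability'' means with probability tending to one. Define
\begin{equation}\label{levels}
\zeta=\sqrt{\frac{2\log M}{d}},\qquad \xi=\sqrt{\frac{2\log M-\log d}{d}},\qquad \Delta=\zeta-\xi,\qquad\lambda_*=\frac{2}{\zeta+\xi}.
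\end{equation}
Among the absolute inner products of a clean sample with the rest of its cluster, the largest is about $\zeta$ and the $\sqrt d$-th largest is about $\xi$.

\begin{theorem}[Noise threshold]\label{thm:noise}
Suppose Assumption \ref{ass} holds. Fix $0<\eta<b\le1$ and let $\delta=b\Delta$. With high probability, both of the following hold.
\begin{enumerate}
\item[(a)] LS-SSC succeeds on every $\delta$-perturbation of $Y$, for every $\lambda$ with
\begin{equation}\label{good}
\xi+(b+\eta)\Delta\ \le\ 1/\lambda\ \le\ \zeta-(b+\eta)\Delta .
\end{equation}
\item[(b)] There is a $\delta$-perturbation of $Y$ on which LS-SSC fails for every $\lambda>0$ with
\begin{equation}\label{bad}
1/\lambda\le\xi+(b-\eta)\Delta\qquad\text{or}\qquad 1/\lambda\ge\zeta-(b-\eta)\Delta .
\end{equation}
\end{enumerate}
\end{theorem}

If $b<1/2$ and $\eta$ is small, then $\lambda_*$ satisfies \eqref{good}. If $b>1/2$ and $\eta=b-1/2$, then every $\lambda$ satisfies \eqref{bad}. The threshold is therefore $\delta_*=\Delta/2$.

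\subsection{Missing Data}

\begin{theorem}[Missing data threshold]\label{thm:missing}
Suppose Assumption \ref{ass} holds, and set
\[
m_*=\frac{n\Delta}{\log d}=\frac{n}{\sqrt d\,\bigl(\sqrt{2\log M}+\sqrt{2\log M-\log d}\,\bigr)} .
\]
Fix $0<\eta<b\le1$ and let $m=\lfloor2bm_*\rfloor$. With high probability, conclusions (a) and (b) of Theorem \ref{thm:noise} hold with $m$-erasures in place of $\delta$-perturbations.

In particular, for fixed $\epsilon\in(0,1)$ and with high probability, LS-SSC with $\lambda=\lambda_*$ succeeds on every $(1-\epsilon)m_*$-erasure of $Y$, while some $(1+\epsilon)m_*$-erasure makes it fail for all $\lambda>0$.
\end{theorem}

When $M=d^{\alpha+o(1)}$ for a constant $\alpha\ge1$, the two thresholds are
\[
m_*\sim\bigl(\sqrt{2\alpha}-\sqrt{2\alpha-1}\bigr)\frac{n}{\sqrt{d\log d}},\qquad
\delta_*\sim\frac{\sqrt{2\alpha}-\sqrt{2\alpha-1}}{2}\sqrt{\frac{\log d}{d}} .
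\]
The informal statements are the case $\alpha=1$. Both thresholds decrease as $M$ grows, because $\zeta$ and $\xi$ move closer together.

\subsection{Unequal Dimensions}

The interval \eqref{good} depends on $d$ and $M$, so clusters of different shapes call for different values of $\lambda$. Tuning by column is standard \cite{SEC14,TV18}. One way to do it is to solve
\begin{equation}\label{constrained}
\min_c\ \|x_i-X_{-i}c\|^2\quad\text{subject to}\quad\|c\|_1\le t_0 .
\end{equation}
A solution with residual $e$ solves \eqref{column} for $\tau=\|X_{-i}^Te\|_\infty$. The next result is elementary and does not address connectivity, but it does not need Assumption \ref{ass}.

\begin{theorem}[Arbitrary dimensions]\label{thm:general}
There is an absolute constant $c_0>0$ with the following property. In the random model with all $N_\ell\ge2$, let $\bar r=\min_\ell\min\{1,\sqrt{\log(N_\ell)/d_\ell}\}$, and suppose $\log N\le c_0\bar r^2n$. Let
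\[
\delta\le c_0\bar r,\qquad 1\le m\le n,\qquad m\log(en/m)\le c_0\bar r n,\qquad 0<t_0\le c_0\bar r .
\]
With probability at least $1-2/N-\sum_\ell N_\ell\exp(-c_0N_\ell^{3/4})$, for every $\delta$-perturbation and every $m$-erasure of $Y$, and for every $i$, all solutions of \eqref{constrained} are nonzero and have no false positives.
\end{theorem}

\subsection{Comparison with \cite{CJW}}

For fixed $\kappa>1$, the guarantees for program \eqref{lasso} compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & \cite{CJW} & Theorems \ref{thm:noise} and \ref{thm:missing}\\
\hline
Missing entries per column & $O(n/d)$ & $(\sqrt2-1)\,n/\sqrt{d\log d}$\\
Mask & independent of $Y$ & arbitrary\\
Noise norm & $O(1/\sqrt d)$ & $\frac{\sqrt2-1}{2}\sqrt{(\log d)/d}$\\
Noise & independent of other clusters & arbitrary\\
Dimension $d$ & $O(n/\log N)$ & $n\log(\kappa d)/(7\log N)$\\
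Conclusion & nontrivial, no false positives & exact clusters\\
Matching converse & none & yes, with the constant\\
\hline
\end{tabular}
\end{center}

The gain in missing entries is a factor $d^{1/2-o(1)}$ throughout Assumption \ref{ass}. It does not come from treating erasures as noise, since erasing $m_*$ entries typically creates an error of norm $d^{-1/4+o(1)}$, far above $\delta_*$.

The noise threshold exceeds $\sqrt{\log(\kappa)/d}$ by an unbounded factor when $\kappa=d^{o(1)}$, and has the same order when $\kappa$ is a power of $d$. For superpolynomial $\kappa$ it is smaller. In that range, Theorem \ref{thm:noise}(b) shows that no single $\lambda$ tolerates data-dependent noise of order $\sqrt{\log(\kappa)/d}$, while Theorem \ref{thm:general} shows that tuning by column does.

Our converse statements concern program \eqref{lasso} and corruptions that depend on the data. They do not limit other algorithms, or LS-SSC with an independent mask. They also leave open whether spectral clustering can overcome a small number of false positives.

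\section{Sketch of Proofs}

This section is an outline. Complete proofs are in the appendices.

\subsection{The Effect of Erasures on Inner Products}

The products $n\,y_i(t)y_k(t)$ have an exponential tail. Erasing the $m$ most influential entries of $y_k$ therefore moves $\ip{y_i}{y_k}$ by about $(m/n)\log(n/m)$. For $m=2bm_*$ this is about $\beta=b\Delta$, which is also the effect of noise of norm $\beta$. Corrupting both samples can move their inner product by $2\beta$. However, the corruption of $y_i$ can be aimed at only a bounded number of other samples. All but boundedly many entries in each row of the Gram matrix thus move by at most about $\beta$.

\subsection{Admissible $\lambda$}

If $\tau>\xi+\beta$, then far fewer than $\sqrt d$ entries in each row of $H$ reach $\tau$. Theorem \ref{thm:det} shows that the Lasso acts like thresholding at $\tau$. If also $\tau<\zeta-\beta$, then the strongest clean inner products remain above $\tau$, with boundedly many exceptions per row. These strong pairs form an expander, so the exceptions cannot disconnect a cluster.

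\subsection{The Matching Corruption}

For $\tau>\zeta-\beta$, we move the nearest neighbors of one sample away from it. Its restricted solution becomes zero.

For $\tau<\xi+\beta$, we move slightly more than $\sqrt d$ neighbors of another sample $x_i$ toward it. This forces a representation of large $\ell_1$ norm. We then give each $x_k$ in that cluster a very small correlation, proportional to $\ip{x_i}{x_k}$, with an outside sample. These correlations accumulate in the residual and violate \eqref{kkt}. A covering bound for the Lasso path lets one corruption handle all $\lambda$.

\section{Conclusion}

In the high-dimensional random model, LS-SSC recovers the clusters with order $n/\sqrt{d\log(\kappa d)}$ missing entries per point, whatever mechanism removed them. We determined the leading constant, the corresponding noise threshold, and the admissible values of $\lambda$. It would be interesting to find the exact thresholds for fixed subspaces with prescribed principal angles.

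\appendix

\section{Proofs for Deterministic Guarantees}

\subsection{Proof of Theorem \ref{thm:det}}

As in \cite{SC12,WX16,CJW}, we obtain a certificate from a smaller problem. Let $c$ be any solution of \eqref{column} with $x=x_i$ and columns $\{x_k:k\in T_i\}$, extended by zero, and let $e$ be its residual. If $c_k\neq0$, then \eqref{kkt} gives
\[
H_{kk}c_k=H_{ik}-\tau\sign(c_k)-\sum_{j\ne k}H_{jk}c_j .
\]
Multiplying by $\sign(c_k)$ yields $\frac34|c_k|\le\rho+\rho\|c\|_1$. We sum over at most $K$ indices and use $K\rho\le1/4$ to get $\|c\|_1\le2K\rho$. Hence
\begin{equation}\label{close}
|\ip{e}{x_k}-H_{ik}|\le2K\rho^2<h\qquad\text{whenever }k\ne i\text{ and }c_k=0 .
\end{equation}
In particular, $|\ip{e}{x_k}|<\tau$ for $k\notin T_i\cup\{i\}$. So $c$ is optimal for the full problem. Since the optimal residual is unique, every optimal column vanishes outside $T_i$.

Every optimal column therefore solves the smaller problem and obeys \eqref{close}. If its $k$th entry is zero, then \eqref{close} and \eqref{kkt} give $|H_{ik}|<\tau+h$. \qed

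\subsection{Covering the Lasso Path}

\begin{lemma}\label{lem:path}
Let $\|x\|\le1$, and let $e(\tau)$ be the optimal residual of \eqref{column}. For every $s>0$, the set $\{e(\tau):\tau>0\}$ contains an $s$-net of itself with at most $s^{-2}+1$ points.
\end{lemma}

\begin{proof}
Let $c,c'$ be solutions at $\tau,\tau'$ with residuals $e,e'$, labeled so that $\|c\|_1\le\|c'\|_1$. By \eqref{kkt},
\[
\ip{e'}{e-e'}=\ip{e'}{Ac'}-\ip{e'}{Ac}\ge\tau'(\|c'\|_1-\|c\|_1)\ge0 .
\]
Thus $\|e-e'\|^2\le\|e\|^2-\|e'\|^2$. Comparison with $c=0$ shows that all squared norms lie in $[0,1]$. Split this interval into pieces of length at most $s^2$, and choose one residual for each piece that is attained.
\end{proof}

\section{Proofs for Random Models and Missing Data}

We use the following standard facts, in which $c>0$ is an absolute constant that may change between occurrences. Let $y$ be uniform on the unit sphere of $\real^D$, let $u$ be a fixed unit vector, and let $V$ be a fixed $k$-dimensional subspace. Then \cite{Bal97,DG03,Ver18}
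\begin{gather}
p_D(s):=\prob(|\ip{y}{u}|\ge s)\le2e^{-Ds^2/2},\label{cap}\\
\prob\Bigl(\|\Pi_Vy\|^2\notin\bigl[\tfrac{k}{2D},\tfrac{2k}{D}\bigr]\Bigr)\le2e^{-ck},\qquad
\prob\Bigl(\|\Pi_Vy\|\ge\sqrt{k/D}+s\Bigr)\le2e^{-cDs^2}.\label{proj}
\end{gather}
The least singular value of an $n\times2$ standard Gaussian matrix is at least $\sqrt n-\sqrt2-s$ with probability at least $1-e^{-s^2/2}$ \cite{DS01}.

Assumption \ref{ass} is in force everywhere except in Section \ref{sec:general}. It implies $n\ge7d$. We put
\[
\beta=b\Delta,\qquad m=\lfloor2\beta n/\log d\rfloor,
\]
and call $X$ \emph{admissible} if it is a $\beta$-perturbation or an $m$-erasure of $Y$. The numbers $b,\eta,\gamma,\theta,q$ are constants, and inequalities are asserted for large $d$. All $o(1)$ terms are uniform over indices and corruptions.

For $0\le\theta\le3/4$ let
\[
s(\theta)=\sqrt{2(\log M-\theta\log d)/d},
\]
so that $\zeta=s(0)$ and $\xi=s(1/2)$. Since $M\ge d$, we have $\zeta/2\le s(\theta)\le\zeta$ and $\xi\ge\zeta/\sqrt2$. Also $\Delta=\log d/(d(\zeta+\xi))$, so $|s'(\theta)|=\Delta(\zeta+\xi)/s(\theta)\le4\Delta$. Consequently
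\begin{equation}\label{scales}
|s(\theta)-s(\theta')|\le4\Delta|\theta-\theta'|,\qquad\Delta\le0.293\,\zeta,\qquad \zeta,\ \Delta,\ m/n=d^{-1/2+o(1)} .
\end{equation}

\subsection{The Clean Samples}

Let $\rho_0=\sqrt{6\log(N)/d}=d^{-1/2+o(1)}$. By \eqref{cap}, a union bound and \eqref{dim}, with high probability
\begin{equation}\label{coh}
\begin{aligned}
|\ip{y_i}{y_k}|&\le\rho_0&&\text{for all }i\ne k,\\
|\ip{y_i}{y_k}|&\le\sqrt{4.2\log(N)/n}\le0.55\,\zeta&&\text{for $i,k$ in different clusters.}
\end{aligned}
\end{equation}
Let $G_\theta$ be the graph that joins distinct $i,k$ in the same cluster when $|\ip{y_i}{y_k}|\ge s(\theta)$.

\begin{lemma}\label{lem:graph}
Fix $\theta\in(0,3/4]$ and $q\ge1$. Each of the following holds with high probability.
\begin{enumerate}
\item[(i)] A vertex chosen in advance is isolated in $G_0$.
\item[(ii)] Every vertex of $G_\theta$ has degree $d^{\theta+o(1)}$.
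\item[(iii)] For every $\ell$ and every $A\subseteq I_\ell$ with $1\le|A|\le M/2$, more than $q|A|$ edges of $G_\theta$ leave $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
A coordinate of a uniform unit vector in $\real^d$ has density $(1+o(1))\sqrt{d/2\pi}\,(1-t^2)^{(d-3)/2}$. Suppose $ds^2\to\infty$ and $ds^4\to0$. On $[s,2s]$ the last factor is $(1+o(1))e^{-dt^2/2}$, and the mass beyond $2s$ is negligible by \eqref{cap}. Hence
\begin{equation}\label{tail}
p_d(s)=(1+o(1))\sqrt{2/\pi}\ \frac{e^{-ds^2/2}}{s\sqrt d}.
\end{equation}
This gives $Mp_d(\zeta)\to0$, which proves (i). With $p=p_d(s(\theta))$ it gives $Mp=d^{\theta+o(1)}$ and $p\to0$. Each degree is binomial with parameters $M-1$ and $p$, so Chernoff's bound and $\log N=d^{o(1)}$ prove (ii).

For (iii), write $s=s(\theta)$. Let $u,u'\in\real^d$ be unit vectors with $|\ip{u}{u'}|\le\rho_0$, and let $y$ be a uniform unit vector. We claim that
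\begin{equation}\label{twocaps}
\prob\bigl(|\ip{y}{u}|\ge s,\ |\ip{y}{u'}|\ge s\bigr)\le(1+o(1))p^2 .
\end{equation}
The event $|\ip{y}{u}|>2\zeta$ has probability at most $2M^{-4}=o(p^2)$. Condition on a value of $\ip{y}{u}$ in $[-2\zeta,2\zeta]$. The second inequality in \eqref{twocaps} then requires the components of $y$ and $u'$ orthogonal to $u$ to have absolute inner product at least $s-2\zeta\rho_0$. This has conditional probability at most $p_{d-1}(s-2\zeta\rho_0)$. Since $d\zeta^2\rho_0\to0$, that quantity is $(1+o(1))p$ by \eqref{tail}. The claim follows.

Let $k_0=\lceil4/p\rceil=o(M)$. Fix $T\subseteq I_\ell$ of size $k\le k_0$. Condition on $S_\ell$ and on the samples in $T$, and suppose that these samples satisfy \eqref{coh}. Let $W$ count the neighbors in $T$ of another sample of the cluster. By \eqref{twocaps},
\[
\prob(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{kp}{1+(1+o(1))kp}\ge\frac{kp}{6}.
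\]
The other samples are conditionally independent. So $T$ has at least $kMp/7$ neighbors outside $T$, except with probability $e^{-ckMp}$. Since $L\sum_{k\ge1}M^ke^{-ckMp}\to0$, with high probability this holds for all such $T$.

If $|A|\le k_0$, take $T=A$ and use $Mp\to\infty$. Otherwise $A$ contains at least $|A|/(2k_0)$ disjoint sets of size $k_0$. Each has at least $4M/7$ neighbors, and at least $M/14$ of these lie outside $A$. Thus at least $|A|M/(28k_0)>q|A|$ edges leave $A$.
\end{proof}

\subsection{Uniform Control of the Corrupted Gram Matrix}

\begin{lemma}\label{lem:trim}
Fix an integer $q\ge1$. With high probability the following holds. For every $i$, every set $J\not\ni i$ of $1\le|J|\le q$ samples, every signed sum $v=\sum_{k\in J}\pm y_k$, and every set $E$ of at most $m$ coordinates,
\[
\|v\|^2=(1+o(1))|J|,\qquad\sum_{t\in E}|y_i(t)v(t)|\le(1+o(1))\beta\sqrt{|J|},\qquad\|\Pi_Ey_i\|^2\le3\beta .
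\]
\end{lemma}

\begin{proof}
On the event \eqref{coh}, the first claim holds, and $\hat v=v/\|v\|$ satisfies $|\ip{y_i}{\hat v}|=o(1)$. With $V=\operatorname{span}(y_i,v)$, it follows that
\[
y_iy_i^T+\hat v\hat v^T\preceq(1+o(1))\Pi_V.
\]
For fixed $i$, $J$ and signs, $V$ is almost surely a plane, and it is uniformly distributed by rotation invariance. Realize it as the range of an $n\times2$ standard Gaussian matrix with rows $\Gamma_t$. By the singular value bound, except with probability $e^{-\sqrt n/2}$,
\[
(\Pi_V)_{tt}\le(1+o(1))\|\Gamma_t\|^2/n\qquad\text{for all }t .
\]
The variables $\|\Gamma_t\|^2/2$ are independent standard exponentials. Put $l=\log(n/m)=(\frac12+o(1))\log d$ and $w=l+\sqrt l$. By Chernoff's bound, the probability that some $m$ of them have sum above $mw$ is at most
\[
\binom nm e^{-m(w-1-\log w)}\le e^{-m(\sqrt l-2-\log w)}\le e^{-m}.
\]
Outside these events, every set $E$ of at most $m$ coordinates satisfies
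\[
\tfrac12\sum_{t\in E}\bigl(y_i(t)^2+\hat v(t)^2\bigr)\le(1+o(1))\frac{mw}{n}=(1+o(1))\beta .
\]
This implies the other two claims. There are $\exp(d^{o(1)})$ choices of $i$, $J$ and signs, and $m\ge d^{1/2-o(1)}$, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gram}
Fix $\gamma>0$ and an integer $q>(3/\gamma)^2$. With high probability, every admissible $X$ has $H_{ii}=1+o(1)$ for all $i$, and there are sets $F_i$, depending on $X$, with $|F_i|<q$ and
\[
|H_{ik}-\ip{y_i}{y_k}|\le
\begin{cases}
(2b+\gamma)\Delta&\text{for all }k\ne i,\\
(b+\gamma)\Delta&\text{for all }k\notin F_i\cup\{i\}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{lem:trim}. For both kinds of corruption $\|z_i\|=o(1)$, which gives the diagonal estimate. For $k\ne i$ write
\[
H_{ik}-\ip{y_i}{y_k}=\ip{z_i}{y_k}+\ip{x_i}{z_k}.
\]
For every signed sum $v$ as in Lemma \ref{lem:trim},
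\[
|\ip{x_i}{z_k}|\le(1+o(1))\beta,\qquad|\ip{z_i}{v}|\le(1+o(1))\beta\sqrt{|J|}.
\]
For perturbations these bounds follow from Cauchy--Schwarz. For erasures they follow from Lemma \ref{lem:trim} and $|x_i(t)|\le|y_i(t)|$. Taking $J=\{k\}$ proves the first case.

Let $F_i=\{k\ne i:|\ip{z_i}{y_k}|>\gamma\Delta/2\}$, so that the second case holds. Suppose $F_i$ contains a set $J$ of size $q$. Choosing the signs of $\ip{z_i}{y_k}$ in $v$ gives $q\gamma\Delta/2\le(1+o(1))b\Delta\sqrt q$. This contradicts $b\le1$ and the choice of $q$.
\end{proof}

\subsection{Proof of Part (a) of Theorems \ref{thm:noise} and \ref{thm:missing}}

We may assume $b+\eta\le1/2$, since otherwise \eqref{good} is empty. Set $\gamma=\eta/6$ and take $q$ as in Lemma \ref{lem:gram}. We work on the events of \eqref{coh}, Lemma \ref{lem:gram}, Lemma \ref{lem:graph}(ii) with $\theta=1/2-\gamma$, and Lemma \ref{lem:graph}(iii) with $\theta=\gamma$. These events depend only on $Y$. Fix any admissible $X$ and any $\tau=1/\lambda$ in \eqref{good}, and put
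\[
h=\gamma\Delta,\qquad\rho=\rho_0+2\Delta,\qquad K=d^{1/2-\gamma/2}.
\]
Then $|H_{jk}|\le\rho$ for $j\ne k$, $K\rho\to0$, and $K\rho^2=o(h)$.

\paragraph{No false positives.}
By \eqref{scales}, $\xi-b\Delta\ge\zeta-\frac32\Delta\ge0.56\,\zeta$. So for $i,k$ in different clusters,
\[
|H_{ik}|\le0.55\,\zeta+(2b+\gamma)\Delta\le\xi+(b+\gamma)\Delta\le\tau-h .
\]
Thus $T_i$ lies in the cluster of $i$. If $k\in T_i\setminus F_i$, then
\[
|\ip{y_i}{y_k}|>\tau-h-(b+\gamma)\Delta\ge\xi+4\gamma\Delta\ge s(1/2-\gamma).
\]
Hence $|T_i|\le q+d^{1/2-\gamma+o(1)}\le K$. Theorem \ref{thm:det} applies to every column and excludes false positives.

\paragraph{Connectivity.}
If $\{i,k\}$ is an edge of $G_\gamma$ and $k\notin F_i$, then
\[
|H_{ik}|\ge\zeta-4\gamma\Delta-(b+\gamma)\Delta\ge\tau+h,
\]
so $C_{ki}\ne0$ by Theorem \ref{thm:det}. Let $A$ be a subset of a cluster with $1\le|A|\le M/2$. More than $q|A|$ edges $\{i,k\}$ of $G_\gamma$ have $i\in A$ and $k\notin A$. Fewer than $q|A|$ of them have $k\in F_i$. So $C_{ki}\neq0$ for some $i\in A$ and $k\notin A$. Every cluster is therefore connected in $G$, and the case $A=\{i\}$ shows that $c_i\ne0$. \qed

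\subsection{Erasures with a Prescribed Effect}

For part (b) we set
\[
\gamma=\eta/16<1/16,\qquad Q=\lceil d^{\gamma/2}\rceil .
\]
Fix disjoint, nonrandom sets of coordinates $R_0,R_1,\dots,R_Q$ and $B_1,\dots,B_{Q^2}$ with
\[
|R_a|=\lfloor\gamma m/Q\rfloor=nd^{-1/2-\gamma/2+o(1)},\qquad|B_a|\ge n/(2Q^2).
\]
Together, the sets $R_a$ contain at most $2\gamma m$ coordinates.

\begin{lemma}\label{lem:supply}
With high probability, the following hold for all distinct samples $j,k$ and all blocks.
\begin{enumerate}
\item[(i)] For either sign $\sigma$, one can erase at most $(1-2\gamma)m$ entries of $y_k$ inside $B_a$ so that $\sigma\ip{y_j}{y_k}$ increases by an amount in $[(b-6\gamma)\Delta,\,b\Delta]$.
\item[(ii)] For every real $\chi$ with $|\chi|\le d^{-1/2-2\gamma/3}$, some $E\subseteq R_a$ satisfies $|\ip{\Pi_Ey_k}{y_j}-\chi|\le5/n$.
\item[(iii)] $|R_a|/(2n)\le\|\Pi_{R_a}y_k\|^2\le2|R_a|/n$.
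\end{enumerate}
\end{lemma}

\begin{proof}
Part (iii) follows from \eqref{proj} and a union bound. For the other parts, condition on $r=\ip{y_j}{y_k}$, with $|r|\le\rho_0$. By rotation invariance we can write
\[
y_j=\frac g{\|g\|},\qquad y_k=ry_j+\sqrt{1-r^2}\,\frac{\tilde g}{\|\tilde g\|},\qquad\tilde g=g'-\frac{\ip{g}{g'}}{\|g\|^2}g,
\]
where $g,g'$ are independent standard Gaussian vectors. Except with probability $e^{-c\sqrt n}$, the quantities $\|g\|^2-n$, $\|g'\|^2-n$ and $\ip{g}{g'}$ are at most $n^{3/4}$ in absolute value. In that case, with scalar error terms,
\[
\sqrt n\,y_j=(1+o(1))g,\qquad\sqrt n\,y_k=(1+o(1))g'+o(1)g .
\]
Let $w\ge1$ and let $\sigma'$ be a sign. Call $t$ \emph{useful} if both $g(t)$ and $\sigma'g'(t)$ lie in $[w,w+1]$. A useful coordinate satisfies
\[
(1-o(1))w^2\le\sigma'n\,y_j(t)y_k(t)\le(1+o(1))(w+1)^2 .
\]
Coordinates are useful independently, each with probability at least $\pi_w=e^{-(w+1)^2}/(2\pi)$. A fixed block $B$ thus contains at least $|B|\pi_w/2$ useful coordinates, except with probability $e^{-|B|\pi_w/8}$. In both applications below $|B|\pi_w\ge d^{1/4}$, so we may take a union bound over pairs, signs and blocks.

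For (i), take $w^2=(\frac12-2\gamma)\log d$ and $\sigma'=-\sigma$. The block $B_a$ has at least $nd^{-1/2+\gamma-o(1)}\ge m$ useful coordinates. Erasing $\lfloor(1-2\gamma)m\rfloor$ of them increases $\sigma\ip{y_j}{y_k}$ by $(1+o(1))(1-2\gamma)(1-4\gamma)\beta$. This lies in the stated interval.

For (ii), take $w=1$ and let $\sigma'$ be the sign of $\chi$. At least $c|R_a|$ coordinates of $R_a$ have $\sigma'y_j(t)y_k(t)\in[1/(2n),5/n]$. These terms sum to at least $d^{-1/2-\gamma/2-o(1)}>|\chi|$. Add them one at a time until the sum first reaches $|\chi|$.
\end{proof}

\subsection{Proof of Part (b) of Theorems \ref{thm:noise} and \ref{thm:missing}}

Fix in advance an index $i\in I_1$ and distinct indices $i',j_0,j_1,\dots,j_{12}\in I_2$. We corrupt cluster $2$ to handle large $\tau$ and cluster $1$ to handle small $\tau$. Other clusters are unchanged. Nothing in the construction depends on $\lambda$.

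\paragraph{Step 1: large $\tau$.}
By Lemma \ref{lem:graph}(i), with high probability $|\ip{y_{i'}}{y_k}|<\zeta$ for all $k\in I_2\setminus\{i'\}$. For each such $k$ with $|\ip{y_{i'}}{y_k}|>\xi$, corrupt $y_k$ so as to reduce this quantity by an amount in $[(b-6\gamma)\Delta,b\Delta]$. For perturbations, add $\pm\beta y_{i'}$. For erasures, use Lemma \ref{lem:supply}(i). No sign changes, because $\xi>\Delta$. Leave the rest of cluster $2$ unchanged. Then
\[
|H_{i'k}|<\zeta-(b-6\gamma)\Delta\qquad\text{for all }k\in I_2\setminus\{i'\}.
\]
If $\tau\ge\zeta-(b-\eta)\Delta$, then \eqref{kkt} shows that zero is the only solution of the restricted problem for $i'$. So every optimal $c_{i'}$ is zero or has a false positive.

Since $p_d(\xi)\to0$, with high probability the samples $j_0,\dots,j_{12}$ are unchanged.

\paragraph{Step 2: moving many neighbors toward $y_i$.}
Let $K=Q^2\lfloor\sqrt d\rfloor=d^{1/2+\gamma+o(1)}$. By Lemma \ref{lem:graph}(ii), with high probability $i$ has at least $K$ neighbors in $G_{1/2+2\gamma}$. Let $D$ consist of the first $K$ of them, and put $\sigma_k=\sign\ip{y_i}{y_k}$. By \eqref{scales}, $\sigma_k\ip{y_i}{y_k}\ge\xi-8\gamma\Delta$ for $k\in D$.

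Given $S_1$, $y_i$ and the inner products $\ip{y_i}{y_k}$ for $k\in I_1$, the components of these $y_k$ orthogonal to $y_i$ are independent and symmetric. Their signed sum over $D$ therefore has expected squared norm at most $K$. On the event \eqref{coh}, the component of $\sum_{k\in D}\sigma_ky_k$ along $y_i$ has squared norm at most $(K\rho_0)^2\le K$. By Markov's inequality, with high probability
\begin{equation}\label{cleansum}
\Bigl\|\sum_{k\in D}\sigma_ky_k\Bigr\|^2\le K\log d .
\end{equation}

We now define a subspace $U$, the vector $x_i$, and preliminary vectors $\tilde x_k$ for $k\in I_1\setminus\{i\}$.
\begin{itemize}
\item \emph{Perturbations.} Let $U=S_1^\perp$ and $x_i=y_i$. Put $\tilde x_k=y_k+(b-\gamma)\Delta\sigma_ky_i$ for $k\in D$, and $\tilde x_k=y_k$ otherwise.
\item \emph{Erasures.} Let $U$ be the coordinate subspace of $R_1\cup\dots\cup R_Q$, and obtain $x_i$ by erasing these coordinates of $y_i$. Obtain $\tilde x_k$ by erasing $R_0\cup R_1\cup\dots\cup R_Q$ from $y_k$. For $k\in D$, also apply Lemma \ref{lem:supply}(i) to increase $\sigma_k\ip{y_i}{y_k}$, using each block $B_a$ for exactly $\lfloor\sqrt d\rfloor$ members of $D$.
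\end{itemize}
In both cases $x_i$ and all $\tilde x_k$ are orthogonal to $U$. By Lemma \ref{lem:supply}(iii), removing the sets $R_a$ changes an inner product by at most $4\gamma m/n=o(\Delta)$. Hence $|\ip{x_i}{\tilde x_k}|\le\rho_0+2\Delta$ for all $k$, and
\begin{equation}\label{lifted}
\sigma_k\ip{x_i}{\tilde x_k}\ge\xi+(b-15\gamma)\Delta\qquad(k\in D).
\end{equation}

\paragraph{Step 3: correlating the cluster with $y_{j_0}$.}
Let $\omega=d^{-3\gamma/4}$. For $k\in I_1\setminus\{i\}$ we set $x_k=\tilde x_k+r_k$ with $r_k\in U$. This leaves $H_{ik}=\ip{x_i}{\tilde x_k}$. We choose $r_k$ so that
\begin{equation}\label{steer}
\ip{r_k}{y_{j_0}}=\omega H_{ik}+\varepsilon_k,
\end{equation}
where $\varepsilon_k=0$ for perturbations and $|\varepsilon_k|\le5/n$ for erasures. Note that $\omega|H_{ik}|\le d^{-1/2-3\gamma/4+o(1)}$.
\begin{itemize}
\item \emph{Perturbations.} Take $r_k=\omega H_{ik}\,\Pi_Uy_{j_0}/\|\Pi_Uy_{j_0}\|^2$. By \eqref{proj} and $n\ge7d$, with high probability $\|\Pi_Uy_{j_0}\|\ge1/2$. Then $\|r_k\|\le\gamma\Delta$, and so $\|z_k\|\le\beta$.
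\item \emph{Erasures.} Assign each $k$ one of $R_1,\dots,R_Q$, giving each block $K/Q$ members of $D$. Take $r_k=\Pi_Ey_k$, where $E$ is a subset of the assigned block supplied by Lemma \ref{lem:supply}(ii). This restores some erased entries, so at most $m$ entries of $x_k$ are missing.
\end{itemize}

Whenever Steps 2 and 3 select a set, we take the first one with the required property in a fixed order, and use a fixed default on the unlikely event that none exists. With this convention,
\begin{equation}\label{measurable}
\text{the corrupted cluster $1$ is a function of $S_1$, $(y_k)_{k\in I_1}$ and $\Pi_Uy_{j_0}$.}
\end{equation}

\paragraph{Step 4: the fitted vector is large.}
Let $u=\sum_{k\in D}\sigma_kx_k$. We claim that
\begin{equation}\label{usum}
\|u\|^2\le Kd^{o(1)} .
\end{equation}
For perturbations this follows from \eqref{cleansum} and $(K\beta)^2\le K$.

For erasures, $u$ is a sum of three vectors. The first is $\sum_{k\in D}\sigma_ky_k$ with $R_0\cup\dots\cup R_Q$ erased, and is bounded by \eqref{cleansum}. The second comes from the erasures in the disjoint blocks $B_a$. By Lemma \ref{lem:trim}, its squared norm is at most $Q^2d\cdot3\beta=Kd^{o(1)}$. The third is $\sum_{k\in D}\sigma_kr_k$. By Lemma \ref{lem:supply}(iii), its squared norm is at most $Q(K/Q)^2\cdot2|R_1|/n=Kd^{o(1)}$. This proves \eqref{usum}.

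From now on let $0<\tau\le\xi+(b-\eta)\Delta$. Let $c$ solve the restricted problem for $i$, and write $f=\sum_kc_kx_k$ and $e=e(\tau)=x_i-f$. By \eqref{kkt}, \eqref{lifted} and $\eta=16\gamma$,
\[
\ip{f}{u}=\sum_{k\in D}\sigma_k\bigl(H_{ik}-\ip{e}{x_k}\bigr)\ge K\gamma\Delta .
\]
Using \eqref{kkt} again, then Cauchy--Schwarz and \eqref{usum}, we obtain
\begin{equation}\label{fit}
\ip{f}{x_i}=\|f\|^2+\tau\|c\|_1\ge\frac{(K\gamma\Delta)^2}{\|u\|^2}\ge d^{-1/2+\gamma-o(1)} .
\end{equation}
An optimal column $c_i$ without false positives would have residual $e(\tau)$ and would satisfy \eqref{kkt} for the full problem. It therefore suffices to show that, with high probability,
\begin{equation}\label{goal}
\max_{0\le l\le12}|\ip{e(\tau)}{y_{j_l}}|>\tau\qquad\text{for all }0<\tau\le\xi+(b-\eta)\Delta .
\end{equation}

\paragraph{Step 5: the residual is correlated with $y_{j_0}$.}
Since $\Pi_Ue=-\sum_kc_kr_k$, equation \eqref{steer} gives
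\[
\ip{e}{\Pi_Uy_{j_0}}=-\omega\ip{f}{x_i}-\sum_kc_k\varepsilon_k .
\]
For perturbations the last sum vanishes. For erasures, assume in this step that $\tau\ge\tau_1:=10/(\omega n)$. The sum is then at most $\omega\tau\|c\|_1/2\le\omega\ip{f}{x_i}/2$ in absolute value. In both cases \eqref{fit} yields
\begin{equation}\label{signal}
|\ip{e}{\Pi_Uy_{j_0}}|\ge d^{-1/2+\gamma/4-o(1)} .
\end{equation}

Condition on the variables in \eqref{measurable}. This fixes the whole path of residuals. The vector $\Pi_{U^\perp}y_{j_0}$ remains uniform on a sphere of radius at most one in $U^\perp$, and $\dim U^\perp\ge d$. Since $\|x_i\|\le1$, Lemma \ref{lem:path} gives a $d^{-1/2}$-net of the path with at most $d+1$ points. Apply \eqref{cap} at level $2\sqrt{\log(d)/d}$ to each of them. With probability $1-O(1/d)$,
\[
\sup_{\tau>0}|\ip{e(\tau)}{\Pi_{U^\perp}y_{j_0}}|\le3\sqrt{\log(d)/d}.
\]
Both this bound and $\tau\le\zeta$ are negligible compared with \eqref{signal}. This proves \eqref{goal} for perturbations, and for erasures when $\tau\ge\tau_1$.

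\paragraph{Step 6: erasures with $\tau<\tau_1$.}
Here $\tau\le n^{-0.95}$, because $\gamma<1/16$ and $d\le n$. The block $R_0$ is intact in $x_i$ and erased in every other member of cluster $1$. By Lemma \ref{lem:supply}(iii), every residual on the path therefore satisfies
\[
\|e\|\ge\|\Pi_{R_0}y_i\|\ge d^{-1/4-\gamma/4-o(1)}\ge n^{-0.27}.
\]
Condition on $S_1$, cluster $1$ and $y_{j_0}$. By Lemma \ref{lem:path}, the path contains an $n^{-0.95}$-net $\mathcal N$ with at most $n^{1.9}+1$ points. By rotation invariance, the space
\[
V=\operatorname{span}(y_{j_0},\dots,y_{j_{12}})\cap y_{j_0}^\perp
\]
is conditionally uniform among the $12$-dimensional subspaces of $y_{j_0}^\perp$.

Suppose \eqref{goal} is violated at some $\tau<\tau_1$. Then some $e'\in\mathcal N$ has $|\ip{e'}{y_{j_l}}|\le2n^{-0.95}$ for all $l$. On the event \eqref{coh}, the Gram matrix of these thirteen samples is $I+o(1)$. So the component $e''$ of $e'$ orthogonal to $y_{j_0}$ satisfies
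\[
\|e''\|\ge\tfrac12n^{-0.27},\qquad\|\Pi_Ve''\|\le8n^{-0.95}.
\]
Twelve coordinates of a uniform unit vector in $\real^{n-1}$ have joint density $O(n^6)$. For a fixed $e''$ obeying the first inequality, the second thus has probability $O(n^6\cdot n^{-0.68\cdot12})=O(n^{-2.16})$. A union bound over $\mathcal N$ gives $o(1)$. This completes the proof of \eqref{goal}, which together with Step 1 proves part (b). \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:general}

Let $g$ be standard Gaussian in $\real^{d_\ell}$ and let $w=\frac12\sqrt{\log N_\ell}$. The independent events $|g(1)|\ge w$ and $\sum_{t\ge2}g(t)^2\le2d_\ell$ have probabilities at least $ce^{-w^2}=cN_\ell^{-1/4}$ and $1/2$. Together they imply
\[
|g(1)|/\|g\|\ge(1+8d_\ell/\log N_\ell)^{-1/2}\ge\bar r/3 .
\]
Hence, except with probability $\sum_\ell N_\ell\exp(-cN_\ell^{3/4})$, every $i$ has some $k\neq i$ in its cluster with $|\ip{y_i}{y_k}|\ge\bar r/3$. By \eqref{cap}, except with probability $1/N$, all absolute inner products between different clusters are at most $\sqrt{6\log(N)/n}\le\sqrt{6c_0}\,\bar r$.

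Apply the second bound of \eqref{proj} to all samples and all sets of $m$ coordinates. Except with probability $1/N$, and with an absolute constant $C_0$,
\[
\|\Pi_Ey_i\|^2\le C_0\frac{m\log(en/m)+\log N}{n}\le2C_0c_0\bar r\qquad\text{for all $i$ and all }|E|\le m .
\]
By Cauchy--Schwarz on the two erased sets, an $m$-erasure changes each entry of the Gram matrix by at most $4C_0c_0\bar r$. A $\delta$-perturbation changes it by at most $3c_0\bar r$. For $c_0$ small enough, all entries of $H$ are therefore at most $2$ in absolute value, entries between different clusters are at most $\bar r/12$, and every $i$ has some $k\ne i$ in its cluster with $|H_{ik}|\ge\bar r/4$.

Let $c$ solve \eqref{constrained}, with residual $e$. For all $k\neq i$ we have $|\ip{e}{x_k}-H_{ik}|\le2t_0\le\bar r/24$. So $\|X_{-i}^Te\|_\infty\ge5\bar r/24$, while $|\ip{e}{x_k}|\le3\bar r/24$ outside the cluster of $i$. By first-order optimality, $c$ maximizes $\ip{X_{-i}^Te}{\cdot}$ over the $\ell_1$ ball of radius $t_0$. Thus $\|c\|_1=t_0$, and $c$ is supported where $|\ip{e}{x_k}|$ is largest. All such indices lie in the cluster of $i$. \qed

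\end{document}
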